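# The Margin of a Random ReLU Network Is Attained on Many Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-confidence attack looks for the point of the decision boundary closest to a given input. The convergence guarantee of MarginAttack assumes that the network is differentiable at that point, so that no ReLU sits exactly on its kink. We ask how many ReLUs actually do. For a Gaussian network with n inputs and one hidden layer of width k = o(n²), the closest point in ℓ₂ lies on (1+o(1))|c(x₀)|√k/π kinks, where c(x₀) is the logit gap. For k ≫ n² it lies on (1−o(1))n kinks, asymptotically the most possible. We also count local optima without kinks. For every depth and every norm, their expected number is given by an exact formula and is almost 1. Nevertheless, for one hidden layer of width k ≤ n^{2−ε} under ℓ₂, with high probability there are none.

## 1 Introduction

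The margin of an input is the size of the smallest perturbation that changes its predicted class. Zhang et al. (2019) distinguish two attack problems. A fix-perturbation attack minimizes the logit gap over a ball, and a zero-confidence attack computes the margin. For the second problem they propose MarginAttack, which alternates a move toward the linearized boundary with a move along it. Their convergence theorem concerns a local optimum at which the gradient of the logit gap exists and is nonzero.

This hypothesis looks harmless, since a ReLU network is differentiable almost everywhere. However, the optimum is selected by the network and need not be a typical point. We therefore ask: **how many hidden units have pre-activation exactly zero at the closest adversarial example?** This number is the codimension, within the decision boundary, of the face that an exact attack must find.

We answer the question for the standard random two-layer network. The count grows as the square root of the width, with an explicit constant, until it saturates at the input dimension. We also show that passing to another local optimum does not restore differentiability.

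Section 2 reviews earlier work, Section 3 gives the counting results, and Section 4 applies them to MarginAttack. Section 5 concludes. The proofs are in the appendix.

## 2 Related Works

The closest works concern adversarial examples in random networks. Daniely and Schacham (2020) proved that gradient flow finds small adversarial perturbations. Bubeck et al. (2021) showed that one gradient step suffices for two layers. Bartlett et al. (2021) and Montanari and Wu (2022) extended this to deeper networks and general activations, and Daniely and Mehalel (2026) treated convolutional networks. These results control the size of a successful perturbation. The approximate linearity behind the one-step results, a version of which is our Lemma 2.1, cannot tell whether the exact optimum lies on a kink.

Hanin and Rolnick (2019) studied the density of kinks and their distance from a typical input. In weight space, Laurent and von Brecht (2018) studied nondifferentiable minima of the training loss, and Liu (2020) studied when the minimizer associated with an activation cell lies in that cell. Franz et al. (2019) found, by statistical physics methods, a phase of the hinge-loss perceptron in which the number of active kinks equals the dimension. Our result for k ≫ n² is a rigorous counterpart in a different model. We know of no earlier count of the kinks at an optimal adversarial example.

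Three classical ideas enter the proofs. The first is counting by sign symmetry (Wendel, 1962), which Hanin and Nica (2020) used for ReLU gradients. The second is removing one unit and measuring the response of the rest, as in the cavity method (Mézard et al., 1987). The third is comparing a count with its size-biased version (Chen, 1975).

## 3 Kinks at the Margin

We write |·| for the Euclidean norm and σ(t) = max(t,0). "With high probability" (w.h.p.) means with probability tending to 1, and o_P, O_P denote orders in probability.

### 3.1 Problem Formulation

Let c be the logit gap of a binary classifier, x₀ an input, and d a norm. The zero-confidence problem, with zero offset, is

$$\min_x\ d(x-x_0)\quad\text{s.t. } c(x)=0. \tag{1}$$

It has the same global optima as the inequality-constrained form of Zhang et al., and every local optimum of that form is a local optimum of (1).

A hidden unit is a *kink at x* if its pre-activation vanishes at x. A local optimum of (1) is *smooth* if it has no kinks and ∇c ≠ 0 there. Let Z be the number of smooth local optima.

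Our main model is

$$c(x)=\frac1{\sqrt k}\sum_{i=1}^k a_i\,\sigma(h_i(x)),\qquad h_i(x)=w_i\cdot x+b_i,\qquad x_0=0, \tag{2}$$

with independent a_i, b_i ∼ N(0,1) and w_i ∼ N(0,I_n/n). As k → ∞, c(x₀) converges in law to N(0,1/2). Almost surely the hyperplanes {h_i=0} are in general position. Hence no point has more than n kinks, and c is differentiable exactly at the points with none.

### 3.2 Counting Smooth Optima

**Theorem 1.** *Consider a fully connected ReLU network with hidden widths k₁,…,k_H and no output bias. Suppose the weights and hidden biases are independent, each with a symmetric density. For every input dimension, every x₀ and every norm,*

$$\mathbb E Z=\bigl(1-(k_H+1)2^{-k_H}\bigr)\prod_{l<H}\bigl(1-2^{-k_l}\bigr).$$

On average, then, a wide network has almost exactly one smooth optimum, as a linear classifier does. The next results show that this average is misleading.

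### 3.3 How a Unit Gets Trapped

The following heuristic explains the constant in Theorem 2. Suppose c(x₀)>0 and pretend that the w_i are orthonormal. The Lagrangian c(x)+|x|²/(2λ) then separates over units. An active unit with a_i>0 has its pre-activation pushed down by λa_i/√k, but the push stops when the unit switches off. The unit therefore ends on its kink when 0 ≤ b_i ≤ λa_i/√k, which has probability about λ/(2π√k). Since |∇c|² ≈ 1/2, we have λ ≈ 2c(x₀), giving c(x₀)√k/π kinks.

For k>n the weights cannot be orthonormal, and the units with a_i<0 make the problem nonconvex. The proof uses neither separability nor convexity.

### 3.4 The Kink Count

**Theorem 2.** *In model (2), let n,k → ∞ with log k = o(n^{1/6}). Consider either*

- *(a) the fix-perturbation problem min_{|x|≤ρ} c(x) for a fixed ρ>0, with μ = ρ√k/(√2 π); or*
- *(b) the zero-confidence problem (1) under ℓ₂, with μ = |c(x₀)|√k/π.*

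*With high probability the global optimum is unique, and its number K of kinks satisfies*

$$(1-o_P(1))\,\frac{n\mu}{n+\mu}\ \le\ K\ \le\ n .$$

*If k/n² → 0, then K/μ → 1 in probability. If k/n² → ∞, then K/n → 1 in probability.*

We make two remarks. First, K has order min(√k,n) throughout the stated range. Saturation occurs at width n², far beyond the width at which the weight vectors become linearly dependent.

Second, part (b) also covers the usual bias-free Gaussian network. Take such a network on ℝ^{n+1}, with weight variance 1/n and |x₀|=√n. Its restriction to the hyperplane x₀+x₀^⊥ is exactly (2). Its decision boundary is a cone, so the closest boundary point and the closest one within the hyperplane lie on the same ray and have the same kinks.

## 4 Consequence for the Convergence Guarantee

The guarantee of Zhang et al. applies to local optima. One might hope that the smooth optimum suggested by Theorem 1 is available even when the global optimum has kinks.

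**Theorem 3.** *Fix ε∈(0,1). In model (2) under ℓ₂, let k → ∞ with k ≤ n^{2−ε}. Then 𝔼Z → 1, but Pr(Z=0) → 1.*

For these networks, with high probability no local optimum anywhere in input space satisfies the hypotheses of that guarantee. This does not mean that MarginAttack estimates the margin poorly. By Lemma 2.1, even one linearization gives the margin up to a factor 1+o_P(1). It means that an analysis of convergence to the optimum must handle a growing number of simultaneous kinks.

## 5 Conclusion

The closest adversarial example of a random two-layer ReLU network lies on about |c(x₀)|√k/π kinks below width n², and on almost n kinks above it. Smooth local optima number about one in expectation, yet typically do not exist at widths up to n^{2−ε}. Theorem 1 holds for all depths and norms, whereas Theorems 2 and 3 are proved only for one hidden layer and ℓ₂. The exact constant for k ≍ n² remains open, as do the counts for ℓ∞ and for deep or trained networks.

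## Appendix

### A Proving Theorem 1

Let N be the number of hidden units. For a pattern s∈{0,1}^N, replace the ReLU of unit i by multiplication by s_i. The output c_s and the pre-activations h_{s,i} are then affine in x.

Call s *admissible* if every layer has an active unit and the last layer has at least two. Other patterns carry no smooth optimum: either ∇c_s=0, or c_s=0 forces the only active unit of the last layer onto its kink.

For admissible s, the vector ∇c_s is a combination of first-layer weight vectors. Its coefficients are independent of those vectors and almost surely not all zero, so it has a density. The dual norm is differentiable almost everywhere. Hence the hyperplane {c_s=0} almost surely has a unique point x_s closest to x₀. By convexity, x_s is also the only local minimizer of the distance on that hyperplane. Thus Z counts the admissible s for which every h_{s,i}(x_s) has the strict sign prescribed by s_i.

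Almost surely h_{s,i}(x_s) ≠ 0. To see this, fix the weights and increase the bias of unit i by t, keeping c_s unchanged as follows:

- If i is inactive, no adjustment is needed.
- If i is active and not in the last layer, compensate in the biases of the next layer.
- Otherwise, compensate in the bias of another active unit of the last layer.

This fixes x_s and increases h_{s,i}(x_s) by t. The exceptional bias vectors therefore meet each line in a fixed direction at most once, and form a null set.

Now *flip* unit i by negating its incoming weights, bias and outgoing weights. This preserves the law of the parameters and negates h_{s,i}. It leaves c_s, x_s and all other h_{s,j} unchanged. Exactly one of the 2^N combinations of flips makes all signs agree with s. Each admissible pattern therefore contributes 2^{−N} to 𝔼Z, and counting these patterns proves the theorem. ∎

The same argument shows that, for any property of the parameters and the point that is invariant under flips,

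$$\mathbb E\,\#\{\text{smooth optima with the property}\}=2^{-N}\sum_{s\text{ admissible}}\Pr(x_s\text{ has the property}). \tag{3}$$

### B Proving Theorem 2

Write η=k^{−1/2}, L=log k and B_ρ={|x|≤ρ}. Let φ and Q be the standard normal density and upper tail. Fix R≥1; constants C may depend on R. Let W have rows w_i, and let W_D consist of the rows indexed by D.

If A is an m×n matrix with independent N(0,1/n) entries, then with probability at least 1−2e^{−t},

$$\|AA^T-I\|\le C\bigl(\sqrt{(m+t)/n}+(m+t)/n\bigr)$$

(Vershynin, 2018, Thm. 4.6.1). Apply this with m=t=k, and also with t=2mL and a union bound over subsets of size m. With high probability, for all nonempty D,

$$\|W\|^2\le C(1+k/n),\qquad \max_i|w_i|\le2,\qquad \|W_DW_D^T-I\|\le\theta_{|D|}, \tag{4}$$

where θ_m=C(√(mL/n)+mL/n).

Let 𝒢(x) be the set of vectors ηΣa_i s_i w_i with s_i∈[0,1], where s_i=1{h_i(x)>0} whenever h_i(x)≠0. By the first-order condition for Lipschitz functions (Clarke, 1983), a minimizer x of c on B_ρ has some g∈𝒢(x) with −g in the normal cone of B_ρ. If g≠0, this says

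$$x=-\rho\,g/|g|. \tag{5}$$

Put g₀=∇c(0). Given the a_i and b_i, it is Gaussian with covariance η²Σ_{b_i>0}a_i²·I/n, so |g₀|² → 1/2 in probability.

**Lemma 2.1.** *The supremum of |g−g₀| over x∈B_R and g∈𝒢(x) tends to 0 in probability.*

*Proof.* By general position, 𝒢(x) is the convex hull of the gradients of the cells adjacent to x. It suffices to consider the gradient g of a cell containing a point x∈B_{R+1}. Then g−g₀=ηΣ_{i∈D}±a_iw_i, where D is the set of units whose sign differs at 0 and x.

Put t=min(k,n)^{−1/3}. With high probability at most kt units have |b_i|≤t. Every i∈D has |b_i|≤|w_i·x|, so (4) gives

$$|D|\le kt+C(1+k/n)/t^2\le Ckt .$$

If k≤n^{8/7}, use Σa_i⁴≤4k, which holds w.h.p., and Cauchy–Schwarz:

$$|g-g_0|^2\le\eta^2\|W\|^2\sum_{i\in D}a_i^2\le C(1+k/n)\sqrt t\to0 .$$

If k>n^{8/7}, condition on W and the biases. There are at most (k+1)^n cells. For each relevant cell, g−g₀ is a centered Gaussian vector in ℝⁿ, and by (4) its covariance has norm at most Cη²(1+ktL/n). The χ² tail bound and a union bound give, w.h.p. for all these cells,

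$$|g-g_0|^2\le CnL\eta^2(1+ktL/n)=C(nL/k+tL^2)\to0.\qquad∎$$

The next lemma is deterministic. Let f be an affine function plus a finite linear combination of ReLU units, with a unique minimizer x on B_ρ. The hyperplanes of the units divide space into relatively open faces. For the face containing x, let E be its direction space, o the point of its affine hull nearest 0, and q∈E the gradient of f along the face. If q≠0, then

$$x=o-\lambda q,\qquad \lambda=\sqrt{\rho^2-|o|^2}\,/\,|q|. \tag{6}$$

If q=0, set λ=0. Let P be the orthogonal projection onto E∩q^⊥.

**Lemma 2.2.** *Let r be a function of this type, w∈ℝⁿ and α≠0. Suppose r(x)+t w·x has a unique minimizer x_t on B_ρ for t=0, for t=α, and for almost every t. Let K_t be its number of kinks, λ_t and P_t the associated quantities, and u(t)=w·x_t. Let S be the set of b for which some minimizer of*

$$f_b(x)=r(x)+\alpha\,\sigma(w\cdot x+b)$$

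*on B_ρ satisfies w·x+b=0.*

1. *If α<0, then S⊂{−u(0)}.*
2. *If α>0, then u(α)≤u(0) and S⊂[−u(0),−u(α)].*
3. *Let α>0, and let S_j consist of those b∈S for which the minimizer is unique and has at most j+1 kinks. Then*

$$\int_{S_j}\varphi(b)\,db\ \ge\ \int_0^\alpha \mathbf 1\{K_t\le j\}\,\varphi(u(t))\,\lambda_t|P_tw|^2\,dt .$$

*Proof.* Write h=w·x+b. If α<0, then f_b≤r, with equality where h=0. A minimizer of f_b with h=0 therefore minimizes r, which proves 1.

Let α>0. Adding the optimality inequalities for t=0 and t=α gives u(α)≤u(0). We have f_b=max(r,r+αh). If u(0)+b<0, the minimizer of r is the unique minimizer of f_b. If u(α)+b>0, the same holds for x_α. In both cases b∉S, which proves 2.

For 3, take t∈[0,α] with x_t unique, and set b=−u(t). Then f_b≥r+th, with equality at x_t. Thus x_t is the unique global minimizer of f_b, and it has K_t+1 kinks.

It remains to change variables from t to b. For the values of t at which x_t lies in a given face and λ_t>0, the point x_t is given by (6) with q=q(t). Here q′(t) is the projection of w onto E. Differentiating (6) shows that on these values u agrees with a smooth function whose derivative is −λ_t|P_tw|².

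Moreover, u is injective on {t : λ_t|P_tw|²>0}. Indeed, if u(t)=u(t′) with t≠t′, optimality and uniqueness give x_t=x_{t′}. By (6), q(t) and q(t′) are then parallel, so P_tw=0. Changing variables on each of the finitely many faces proves 3. ∎

**Linear units.** Put T=2R and p=Q(T). Call unit i *linear* if b_i>T, and replace its ReLU by the identity. By (4), w.h.p. this changes neither c, nor 𝒢, nor the kinks on B_R. We use the modified network for the rest of this section, and fix ρ∈(0,R].

If there is a linear unit, the minimizer x* on B_ρ is almost surely unique. Indeed, that unit contributes a linear term v·x where v has a density. The minimum is a concave function of v, and the minimizer is unique wherever this function is differentiable. By Fubini's theorem, the hypotheses of Lemma 2.2 hold almost surely when r is the network with one unit removed and a linear unit remains. By part 1, all kinks at x* then have a_i>0 almost surely. On the exponentially unlikely event that there is no linear unit, set K=0.

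In the next two lemmas, μ=ρ√k/(√2 π).

**Lemma 2.3.** *𝔼K ≤ (1+o(1))μ.*

*Proof.* Let r be the network without unit k, and put w=w_k and α=ηa_k. Summing over the linear units of r, define

$$G=\eta\sum a_iw_i,\qquad \tau^2=\eta^2\sum a_i^2.$$

The event A={τ²≥p/2} fails with probability exponentially small in k. By exchangeability and parts 1 and 2 of Lemma 2.2,

$$\mathbb EK\le k\,\varphi(0)\,\mathbb E\bigl[\mathbf 1_A\mathbf 1\{a_k>0\}\,(u(0)-u(\alpha))\bigr]+o(1).$$

Condition on all a_i, on the biases of r, and on the weight vectors of its nonlinear units. Then G∼N(0,τ²I/n) is independent of w. The minimizer of r does not depend on w, so u(0) has mean zero. The point x_α is a function of G′=G+αw, and 𝔼[w | G′]=αG′/(τ²+α²). Therefore

$$\mathbb EK\le\sqrt k\,\varphi(0)\,\mathbb E[\sigma(a_k)\,Y]+o(1),\qquad Y=-\mathbf 1_A\,\frac{G'\cdot x_\alpha}{\tau^2+\alpha^2}.$$

Apply Lemma 2.1 to r. Since |αw|=o_P(1), Eq. (5) gives x_α=−ρg₀/|g₀|+o_P(1), where now g₀=∇r(0). Given the a_i and b_i, the vectors G and g₀−G are independent isotropic Gaussians. Hence τ², |G|² and G·g₀ all tend to p in probability, and Y → √2ρ in probability.

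On A the conditional second moment of Y is at most 2ρ²/p, so σ(a_k)Y is uniformly integrable. Since φ(0)=𝔼σ(a_k)=1/√(2π), the lemma follows. ∎

**Lemma 2.4.** *K ≥ (1−o_P(1))ν, where ν=nμ/(n+μ).*

*Proof.* We compare the event that unit i is a kink with the event that it is linear. Define

$$m_i=\mathbf 1\{b_i>T,\ a_i>0\}\,\frac{Q(a_i)}{p\,\varphi(a_i)} .$$

These variables are bounded, i.i.d. and independent of W, with mean ∫₀^∞Q=1/√(2π).

Condition on everything except (a_i,b_i). Suppose another unit is linear and |w_i|≤2. Apply Lemma 2.2 with w=w_i and r the rest of the network, and let F(t) be the integrand on the right of part 3. Every b∈S has |b|≤2ρ≤T, so for b_i∈S unit i is still a ReLU. Hence, conditionally,

$$\Pr(i\text{ is a kink},\,K\le j+1)\ \ge\int_0^\infty\!\varphi(a)\!\int_0^{\eta a}\!F(t)\,dt\,da=\eta\int_0^\infty Q(a)F(\eta a)\,da=\eta\,\mathbb E[m_iF(\eta a_i)] .$$

When m_i>0, the network equals r+ηa_iw_i·x up to a constant. Thus F(ηa_i) is computed from the quantities x*, K, λ and P of the network itself. Summing over i gives

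$$(j+1)\Pr(K\le j+1)\ \ge\ \mathbb E\bigl[\Lambda\,\mathbf 1\{K\le j\}\bigr], \tag{7}$$

where

$$\Lambda=\mathbf 1_\Omega\,\eta\lambda\sum_i m_i\,\varphi(w_i\cdot x^*)\,|Pw_i|^2 .$$

Here Ω is the event that at least two units are linear and all |w_i|≤2. It holds w.h.p.

We now estimate Λ. By Lemma 2.1, w.h.p. Eq. (5) holds at x*, with |g|²=1/2+o_P(1). Projecting (5) onto E gives x*−o=−ρq/|g|. Almost surely no intersection of the hyperplanes is at distance exactly ρ from 0. Hence q≠0, and

$$\lambda=\rho/|g|=\sqrt2\rho+o_P(1).$$

Next, φ(t)≥φ(0)(1−t²/2), and Σ(w_i·x*)²≤ρ²‖W‖²=o_P(k). Replacing φ(w_i·x*) by φ(0) therefore changes the sum in Λ by o_P(k).

Finally, put M=Σm_iw_iw_iᵀ and m̄=Σm_i. Both tr M and m̄ equal k/√(2π)+o_P(k). Independence gives 𝔼‖M−m̄I/n‖_F²=O(k). The projection I−P has rank K+1, so

$$\sum_i m_i|Pw_i|^2=\operatorname{tr}(PM)\ \ge\ \operatorname{tr}M-\frac{(K+1)\bar m}{n}-\sqrt{K+1}\,\|M-\bar mI/n\|_F .$$

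Lemma 2.3 gives K=O_P(√k), so the last term is o_P(k). Altogether,

$$\Lambda\ge\mu\,(1-K/n-o_P(1)).$$

Fix δ∈(0,1/2). We have μ(1−ν/n)=ν and μ≥ν. Outside one event of probability o(1), the inequality K≤(1−δ)ν therefore implies

$$\Lambda\ge(1-\delta)\nu+\delta\mu-\delta\mu/2\ge(1-\delta/2)\nu .$$

By (7), uniformly over j with j+1≤(1−δ)ν,

$$\Pr(K\le j)\le\gamma\Pr(K\le j+1)+o(1),\qquad \gamma=\frac{1-\delta}{1-\delta/2}<1 .$$

Iterating gives Pr(K≤(1−2δ)ν) ≤ γ^{δν−1}+o(1)/(1−γ). This tends to 0 because ν → ∞. ∎

**Proof of Theorem 2.** For (a), take R≥ρ. Lemma 2.4 and general position give the two bounds. If k/n² → ∞, then ν/n → 1. If k/n² → 0, then K/μ≥1−o_P(1) while 𝔼K/μ≤1+o(1). Since K≥0, this forces K/μ → 1 in probability.

For (b), symmetry lets us assume c(0)>0. We also assume c(0)≤R/2, and let R → ∞ at the end. By Lemma 2.1, the margin satisfies

$$\rho^*=(\sqrt2+o_P(1))\,c(0),$$

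so ρ*<R w.h.p. The optima of (1) are exactly the minimizers of c on B_{ρ*}. We must show that the random radius ρ* is not an exceptional radius for (a).

Let ℱ record which units are linear, together with all parameters except the biases of those units. The function f=c−c(0) is ℱ-measurable, and so is v(ρ)=−min_{B_ρ}f. Fix a tolerance. Let 𝔹 be the set of ρ∈(0,R] at which the conclusions of (a) fail with that tolerance, or at which some kink has a_i<0. This set is ℱ-measurable. By (a) and dominated convergence, its expected Lebesgue measure tends to 0.

Given ℱ, the variable c(0) is a constant plus ηΣa_ib_i over the linear units, with independent truncated normal b_i. Its law is log-concave, and w.h.p. its variance is bounded below by a positive constant. A log-concave density with variance s² is at most 1/s (Lovász and Vempala, 2007, Lemma 5.5). Also, v is w.h.p. 1-Lipschitz on [0,R], by Lemma 2.1. Since c(0)=v(ρ*), on these ℱ-measurable events

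$$\Pr(c(0)>0,\ \rho^*\in\mathbb B\mid\mathcal F)\le C\operatorname{Leb}(v(\mathbb B))\le C\operatorname{Leb}(\mathbb B).$$

So the conclusions of (a) hold w.h.p. at ρ*. Substituting ρ*=(√2+o_P(1))c(0) proves (b). The argument also shows that, when c(0)>0, w.h.p. every kink at the optimum has a_i>0. ∎

### C Proving Theorem 3

We return to the unmodified network. We show that the existence of a smooth optimum would force the global optimum to have o(√k) kinks.

Call a point y *typical* if

$$|y|\le R,\qquad \max_i|w_i\cdot y|\le L(k^{-1/2}+n^{-1/2}),\qquad \#\{i:|h_i(y)|\le t\}\le L^2kt\ \text{ for all }t\ge1/k .$$

**Lemma 3.1.** *The expected number of smooth optima that are not typical is at most 2Q(R)+o(1).*

*Proof.* Typicality is invariant under flips. By (3), it suffices to bound the probability that y=x_s is not typical when s is uniform and independent of the parameters.

Condition on s and the a_i, and put V=Σa_i²s_i. With high probability V≥k/4 and max a_i²≤4L. The affine function ℓ=Σa_is_ih_i has the law of √V·h₁. The point y is its zero nearest the origin, so |y| has the law of |b₁|/|w₁|. Hence Pr(|y|>R) → 2Q(R).

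Now condition also on ℓ. Then h_i is a Gaussian affine function with mean a_is_iℓ/V, and its covariance is multiplied by 1−a_i²s_i/V. Thus w_i·y has mean −a_is_iℓ(0)/V and variance at most |y|²/n. A union bound gives the second condition w.h.p.

Since ℓ(y)=0, each h_i(y) is a centered Gaussian with variance at least 1/2. The expected number of i with |h_i(y)|≤t is therefore at most 2kt. By Markov's inequality, this number exceeds L²kt/2 with probability at most 4/L². A union bound over the O(L) dyadic values of t in [1/k,2] gives the third condition, which is trivial for t≥1. ∎

**Proof of Theorem 3.** Theorem 1 gives 𝔼Z → 1. For the second claim, we discard events whose total probability vanishes as k → ∞ and then R → ∞. Using also the symmetry a ↦ −a, we may assume that:

- 1/R≤c(0)≤R/2 and max|a_i|≤L;
- Eq. (4) and the conclusion of Lemma 2.1 hold;
- every smooth optimum is typical;
- the global optimum x*∈B_R has K≥√k/(2πR) kinks, all with a_i>0.

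Suppose y is a smooth optimum, with pattern s. Then y=−λg for some scalar λ, where g=ηΣa_is_iw_i. By (5), x*=−λ′g′ with g′=ηΣa_is′_iw_i∈𝒢(x*). Both points are zeros of c, so

$$\lambda|g|^2=\eta\sum_i a_is_ib_i,\qquad \lambda'|g'|^2=\eta\sum_i a_is_i'b_i. \tag{8}$$

By Lemma 2.1, |g|² and |g′|² are 1/2+o(1), and λ and λ′ are (2+o(1))c(0).

Let D={i : h_i(y)h_i(x*)≤0} and m=|D|. The set D contains all kinks of x*, and s_i=s′_i outside D. Define v=(a_i(s′_i−s_i))_{i∈D}. Then |v|≤L√m and g′−g=ηW_Dᵀv.

For i∈D we have |b_i|≤max(|w_i·y|,|w_i·x*|), so |(b_i)_{i∈D}|≤2R‖W_D‖. Subtracting the equations in (8) gives |λ′−λ|≤Cη‖W_D‖|v|. Since

$$x^*-y=-\lambda'(g'-g)+(\lambda'/\lambda-1)\,y,$$

Eq. (4) yields

$$W_D(x^*-y)=-\lambda'\eta v+e,\qquad |e|\le C\eta L\sqrt m\,\bigl(\theta_m+\|W_D\|\,|W_Dy|\bigr). \tag{9}$$

Typicality gives a competing lower bound. In any set J of at least 2L² units, at least half have |h_i(y)|>|J|/(2L²k). Hence

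$$\Bigl(\sum_{i\in J}h_i(y)^2\Bigr)^{1/2}\ge\frac{|J|^{3/2}}{3L^2k}. \tag{10}$$

For large k we have m≥K≥2L², so (10) applies both to D and to the set of kinks.

First take J=D. For i∈D we have |h_i(y)|≤|w_i·(x*−y)|. Combine (9) and (10), using |W_Dy|≤R‖W_D‖ and ‖W_D‖²≤1+θ_m. This gives

$$m\le CL^3\sqrt k\,(1+mL/n).$$

Since k≤n^{2−ε}, we have L⁴√k/n → 0, and so m≤CL³√k. By the definition of θ_m and the second typicality condition, θ_m and |W_Dy| are now both at most k^{−κ} for large k, where κ=κ(ε)>0. Thus (9) improves to

$$|e|\le CL^{5/2}k^{-1/4-\kappa}.$$

Next take J to be the set of kinks of x*. For i∈J we have w_i·(x*−y)=−h_i(y), so (9) reads

$$e_i=\lambda'\eta v_i-h_i(y).$$

Because a_i>0, s′_i∈[0,1] and s_i=1{h_i(y)>0}, we have v_ih_i(y)≤0. Therefore |e_i|≥|h_i(y)| for every i∈J. By (10),

$$K\le(3L^2k\,|e|)^{2/3}\le CL^3k^{1/2-2\kappa/3}=o(\sqrt k).$$

This contradicts K≥√k/(2πR). Hence no smooth optimum exists. ∎
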